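# WHEN IS MAHALANOBIS MATCHING EQUAL PERCENT BIAS REDUCING?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Section 1 reviews equal percent bias reduction (EPBR) and Rubin's question of whether it extends to discrete covariates. Throughout, there are $p\ge2$ covariates with a finite nonsingular control covariance, and no treated unit is discarded. Section 2 treats binary covariates with any joint distribution. With at least two treated units and a large enough reservoir, matching without replacement fails to be EPBR for almost every logistic propensity score. Section 3 proves the main result, a converse to the theorem of Rubin and Thomas. Greedy or optimal Mahalanobis matching without replacement is EPBR, at all sample sizes and for every propensity score increasing in a linear index, if and only if the control distribution is ellipsoidal. Section 4 shows that matching with replacement on the known covariance admits exactly one further class of distributions, which includes independent fair binary covariates. Section 5 finds the direction of the bias left by matching with replacement from a large reservoir, given at least three smooth, light-tailed continuous covariates. When all covariates are of that kind, a distance tailored to the treated distribution restores exact EPBR.

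## 1. BACKGROUND

### 1.1. Bias Before and After Matching

We observe independent random samples of $N_t$ treated units from a distribution $P$ and $N_c$ controls from a distribution $Q$ on $\mathbb R^p$, where $p\ge 2$. The means are $\mu_t$ and $\mu_c$. We always assume that $Q$ has a finite nonsingular covariance matrix $\Sigma_c$, and we write $X$ for a draw from $Q$.

**Definition 1.** A *matching method* keeps all treated units and gives the controls nonnegative weights that sum to one. The weights are measurable functions of the data and of independent randomization. The method may use knowledge of $Q$, but it sees $P$ only through the treated sample.

Let $\bar X_{mc}$ be the weighted mean of the controls, and put
$$\Delta(P)=\mu_t-\mu_c,\qquad A(P)=E(\bar X_{mc})-\mu_c,\qquad b(P)=\Delta(P)-A(P).$$
A linear outcome $\gamma'x$ has bias $\gamma'\Delta$ before matching and $\gamma'b$ afterwards.

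### 1.2. Single-Index Propensity Scores

The odds of treatment at $x$ are proportional to $dP/dQ(x)$. We can therefore fix the control population and let the assignment mechanism vary.

**Definition 2.** A *single-index model* with index $\beta\ne0$ is a treated distribution $P(dx)=w(\beta'x)Q(dx)$, where $w$ is nondecreasing, bounded, and bounded away from zero. The *logistic model* is $P_\beta(dx)\propto e^{\beta'x}Q(dx)$.

For normal controls the logistic models are exactly the location shifts of $Q$. For discrete controls a shift would destroy overlap, whereas the models of Definition 2 preserve the support.

### 1.3. Nearest-Neighbor Methods and Ellipsoidal Distributions

The distribution $Q$ is *ellipsoidal* if $\Sigma_c^{-1/2}(X-\mu_c)$ is spherically symmetric. As in [Nee15], the squared Mahalanobis distance is $(x-y)'\Sigma_c^{-1}(x-y)$. In Sections 2–4 we pass to the canonical form $\mu_c=0$, $\Sigma_c=I$, in which this distance is Euclidean.

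Matching *with replacement* gives each treated unit its nearest control. *Greedy* matching visits the treated units in random order and gives each its nearest unused control. *Optimal* matching minimizes the sum of a strictly increasing function of the distances over all pairings without replacement. Ties are broken uniformly at random. Our negative results for the last two methods use only the following property.

**Definition 3.** A method that pairs each treated unit with a distinct control is *non-wasteful* if no unmatched control is strictly closer to a treated unit than that unit's match. Closeness is measured in some norm $\|\cdot\|$, which may depend on the data. A family of such methods, one for each pair of sample sizes, is *regular* if under each single-index model the distortion
$$\max_{|z|=1}\|z\|\Big/\min_{|z|=1}\|z\|$$
stays bounded in probability as the samples grow.

Optimal matching is non-wasteful, and so is greedy matching in any order. A fixed norm gives a regular family. So does the control or pooled sample covariance matrix, with any norm substituted when that matrix is singular.

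### 1.4. Earlier Work on Equal Percent Bias Reduction

Write $u\wedge v=uv'-vu'$. This vanishes exactly when $u$ and $v$ are linearly dependent.

**Definition 4.** A method is *EPBR* at $P$ if $b(P)\wedge\Delta(P)=0$, or equivalently if $A(P)\wedge\Delta(P)=0$.

When $\Delta\ne0$ this says that $A=\lambda\Delta$, so the same fraction $\lambda$ of the bias is removed from every linear outcome. When EPBR fails, some linear outcome is unbiased before matching and biased after it.

Rubin introduced the property in [Rub76] and proved it in several symmetric settings. Rubin and Thomas [RT92] proved it for every affinely invariant method under proportional ellipsoidal distributions. Rubin and Stuart [RS06] extended this to mixtures of such distributions with centers on a common line, and Kallus [Kal20] considered nonlinear versions.

These theorems give sufficient conditions. Their restrictiveness motivated other methods [IKP11, DS13], although approximations derived from them often work well for real, partly discrete data [RT96]. Neel's thesis [Nee15] took up Rubin's question of whether EPBR extends to discrete covariates. Its simulations suggest that it does not, and its Problem 5 asks for a combinatorial explanation in the binary case. We know of no earlier theorem giving necessary conditions on $Q$ for Mahalanobis matching to be EPBR.

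The size of the remaining bias has been studied more than its direction. Abadie and Imbens [AI06] computed a leading term of order $N_c^{-2/p}$ for matching with replacement. Jin [Jin26] exhibits the same order for optimal matching. Sävje [Säv22] showed that a local shortage of controls makes matching without replacement inconsistent, and we use that mechanism in Section 3.3.

### 1.5. Results

- **The converse (Theorem 3.6).** Greedy or optimal Mahalanobis matching is EPBR for all single-index models and all sample sizes if and only if $Q$ is ellipsoidal. No other regular non-wasteful family does better. No density or moments beyond the second are assumed.

- **How EPBR fails (Theorems 3.3 and 3.5).** Let $Q$ be non-ellipsoidal. If $Q$ is bounded, there is one model and one ratio of sample sizes at which every regular non-wasteful family creates a bias that persists in large samples. If $Q$ is unbounded, any matching method that is EPBR for all single-index models, at even one pair of sample sizes, removes no bias at all for an open set of indices.

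- **Binary covariates (Theorem 2.1 and Corollary 4.4).** Without replacement, EPBR fails for almost every logistic model once $N_t\ge2$ and $N_c>CN_t^2$. With replacement, suppose every covariate pattern is possible. Then EPBR holds for all logistic models and all $N_c$ exactly when the control covariates are independent fair coins.

- **The exceptional class (Theorem 4.1 and Corollary 4.2).** For matching with replacement, the non-ellipsoidal distributions that give EPBR for all single-index models and all $N_c$ are characterized by a centroid condition. For them EPBR holds for every $P$ with a density relative to $Q$. They need not have any symmetry.

- **A repair (Theorem 5.1 and Corollary 5.3).** Match with replacement from a large reservoir, with $p\ge3$, a smooth positive light-tailed density, and a smooth increasing link. The remaining bias then points asymptotically along $\Sigma_c\beta$, whatever the shape of $Q$. A rank-two change of the distance, depending on $P$, $Q$ and $N_c$, gives exact EPBR.

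The general converse uses links other than the logistic one. We prove versions that use only logistic models for binary covariates and for the smooth covariates of Section 5.

## 2. STARTING WITH BINARY COVARIATES

Suppose that all covariates are binary, with any joint distribution. Categorical covariates coded by indicators are included. In canonical form the support of $Q$ is the vertex set of a polytope that has $0$ in its interior.

Let $v_0,v_1$ be the ends of an edge. They lie in a supporting hyperplane that misses $0$, so they are linearly independent. If $\theta$ is a linear functional maximized exactly on this edge, then $P_{\beta+t\theta}$ converges as $t\to\infty$ to a distribution on $\{v_0,v_1\}$. Its odds can be set freely through $\beta$. Hence every distribution
$$P^{(a)}=(1-a)\delta_{v_0}+a\,\delta_{v_1},\qquad 0\le a\le1,\tag{1}$$
is a limit of logistic models. Since $b\wedge\Delta$ is a polynomial in the probabilities of $P$, EPBR for all logistic models implies EPBR at every $P^{(a)}$.

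**Theorem 2.1.** *Let all covariates be binary. There is a constant $C$, depending only on $Q$, with the following property. If $N_t\ge2$ and $N_c>CN_t^2$, then every non-wasteful method fails to be EPBR at $P_\beta$ for Lebesgue almost every $\beta$.*

*Proof.* Write $n=N_t$. The function $\beta\mapsto b(P_\beta)\wedge\Delta(P_\beta)$ is real analytic, so it suffices to show that it is not identically zero. Suppose that it is.

Consider the sum of the treated units minus the sum of their matches. Let $R_j$ be its expectation given that $j$ treated units are at $v_1$ and the others are at $v_0$. Then
$$n\,b(P^{(a)})=(1-a)^nR_0+na(1-a)^{n-1}R_1+O(a^2).$$
The wedge of this polynomial with $(1-a)v_0+av_1$ vanishes. Its constant term gives $R_0=\ell v_0$ for some scalar $\ell$. Its linear term then gives $(nR_1-\ell v_1)\wedge v_0=0$. Fix $\gamma$ with $\gamma'v_0=0$ and $\gamma'v_1=1$. Then $\ell=n\gamma'R_1$, so
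$$|R_0|\le n\,|\gamma|\,|v_0|\,|R_1|.\tag{2}$$

We now count. Label the edge so that $q=Q\{v_0\}\le Q\{v_1\}$, and let $K_j$ be the number of controls at $v_j$. Since $v_0$ is a vertex, there are a unit vector $\eta$ and $c>0$ with $\eta'(v_0-y)\ge c$ for every other support point $y$. At most $K_0$ matched controls equal $v_0$, so
$$|R_0|\ge c\,E(n-K_0)_+ .$$

At any support point, either all the controls there are matched, or non-wastefulness forces all the treated units there to be matched exactly. In the situation defining $R_1$, the matched controls therefore include at least $\min(n-1,K_0)$ copies of $v_0$ and $\min(1,K_1)$ copies of $v_1$. If $D$ is the diameter of the support, then
$$|R_1|\le D\{E(n-1-K_0)_++\Pr(K_1=0)\}\le 2D\,E(n-1-K_0)_+ .$$
The last step uses $n\ge2$ and $\Pr(K_1=0)\le\Pr(K_0=0)$.

For $k\le n-2$ we have $\Pr(K_0=k+1)/\Pr(K_0=k)\ge q(N_c-n)/n$. Hence
$$E(n-K_0)_+\ge\sum_{k=0}^{n-2}(n-1-k)\Pr(K_0=k+1)\ge\frac{q(N_c-n)}{n}\,E(n-1-K_0)_+ .$$
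The last expectation is positive. Substituting in (2) gives $cq(N_c-n)\le 2D|\gamma||v_0|n^2$, which is false when $N_c>Cn^2$ for a suitable $C$. ∎

This answers Problem 5 of [Nee15] for large reservoirs. Treated units with the same covariates compete for the same controls, while treated units with different covariates compete much less. By (2), EPBR would require the two situations to leave comparable biases.

## 3. A CONVERSE FOR ARBITRARY COVARIATES

### 3.1. Review

The sufficiency argument of [RT92] applies to single-index models. Suppose $Q$ is spherical and $P(dx)=w(\beta'x)Q(dx)$. Both distributions are preserved by the orthogonal maps that fix $\beta$, and Mahalanobis matching commutes with these maps. So $A(P)$ and $\Delta(P)$ are both multiples of $\beta$, and the matching is EPBR.

For the converse we need the directions in which symmetry fails. For $\beta\neq0$, let $L(\beta)$ be the span of the vectors $E[X\,1\{\beta'X>s\}]$, $s\in\mathbb R$. Put
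$$\mathcal U=\{\beta\neq0:\dim L(\beta)\ge2\}.$$
The next lemma is essentially Eaton's characterization of spherical distributions.

**Lemma 3.1.** [Eat86] *The set $\mathcal U$ is open and equals $-\mathcal U$. It is empty if and only if $Q$ is spherical. If it is nonempty and $Q$ has a moment generating function near $0$, then its complement has Lebesgue measure zero.*

*Proof.* Let $\varphi$ be the characteristic function of $X$. A vector $\gamma$ is orthogonal to $L(\beta)$ if and only if $E[\gamma'X\mid\beta'X]=0$. This holds if and only if $\gamma'\nabla\varphi(t\beta)=0$ for all $t$. So $L(\beta)$ is spanned by the real and imaginary parts of the vectors $\nabla\varphi(t\beta)$. Since $\nabla\varphi$ is continuous, the first assertion follows.

We always have $\beta=E[X\,\beta'X]\in L(\beta)$. Thus $\nabla\varphi(\beta)\wedge\beta=0$ whenever $\beta\notin\mathcal U$. If this wedge vanishes identically, then $\varphi$ is constant on spheres and $Q$ is spherical. Conversely, if $Q$ is spherical then $L(\beta)=\mathbb R\beta$ by symmetry. Under the moment assumption the wedge is real analytic, which gives the last assertion. ∎

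### 3.2. Unbounded Covariates

For any matching method we can write $A(P)=\int h\,dP^{N_t}$, where $h$ is the expectation of $\bar X_{mc}$ given the treated sample. Moreover
$$|h|\le N_c\,E|X|.\tag{3}$$
So $A$ is a polynomial along mixtures of treated distributions, an observation that goes back to Halmos [Hal46]. In the directions of $\mathcal U$, the fraction of bias removed must be a polynomial too.

**Lemma 3.2.** *Fix the sample sizes and $\beta\in\mathcal U$. Suppose a matching method is EPBR for every single-index model with index $\beta$. Let $P_1,\dots,P_k$ have bounded $Q$-densities that are nondecreasing functions of $\beta'x$. Then there is a polynomial $\lambda$ of degree at most $N_t-1$ such that*
$$A\Big(\sum a_iP_i\Big)=\lambda(a)\,\Delta\Big(\sum a_iP_i\Big)$$
*for every probability vector $a$.*

*Proof.* Enlarge the list by $Q$ and by two distributions $Q(\cdot\mid\beta'X>s)$ with linearly independent means. These exist because $\beta\in\mathcal U$. Define
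$$\hat A(a)=\int h\,d\Big(\sum a_iP_i\Big)^{N_t},\qquad \hat\Delta(a)=\sum a_i\Delta(P_i).$$
These are homogeneous polynomials of degrees $N_t$ and $1$. A mixture with all $a_i>0$ is a single-index model. So $\hat A\wedge\hat\Delta$ vanishes on the positive orthant, and hence identically.

Two coordinates of $\hat\Delta$, say $\hat\Delta_1$ and $\hat\Delta_2$, are linearly independent linear forms, so they are coprime. From $\hat A_1\hat\Delta_2=\hat A_2\hat\Delta_1$ we get $\hat A_1=\lambda\hat\Delta_1$ for a polynomial $\lambda$ of degree at most $N_t-1$. Then $\hat A_j\hat\Delta_1=\hat A_1\hat\Delta_j$ gives $\hat A_j=\lambda\hat\Delta_j$ for every $j$. ∎

**Theorem 3.3.** *Suppose $Q$ has unbounded support and is not ellipsoidal. Fix any sample sizes and any matching method that is EPBR for all single-index models. If $\beta\in\mathcal U$ and $\beta'X$ is unbounded above, then $b(P)=\Delta(P)$ for every single-index model $P$ with index $\beta$. The set of such $\beta$ has nonempty interior.*

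*Proof.* For $s>0$ and $0\le t\le1$ put
$$P_{s,t}=(1-t)P+t\,Q(\cdot\mid\beta'X>s).$$
By Lemma 3.2, $A(P_{s,t})=\lambda_s(t)\Delta(P_{s,t})$, where $\lambda_s$ is a polynomial of degree at most $N_t-1$. Since $w$ is nondecreasing, $\beta'\Delta(P)\ge0$, and so $\beta'\Delta(P_{s,t})\ge ts$. By (3),
$$|\lambda_s(t)|\le \frac{|\beta|\,N_c\,E|X|}{ts}\qquad(t>0).$$
Thus $\lambda_s(t)\to0$ as $s\to\infty$ for each fixed $t>0$. Lagrange interpolation at $N_t$ fixed positive values of $t$ shows that $\lambda_s(0)\to0$ as well. But $A(P)=\lambda_s(0)\Delta(P)$ for every $s$, so $A(P)=0$.

The vectors $\beta$ for which $\beta'X$ is bounded above form a convex cone. It is not all of $\mathbb R^p$, so it lies in a closed half-space through $0$. The nonempty open set $\mathcal U=-\mathcal U$ meets the complementary open half-space. ∎

For example, take some nonconstant binary covariates together with others that are conditionally normal, the setting simulated in Section 5.2 of [Nee15]. This $Q$ is not ellipsoidal, because a projection of a spherical distribution has no atom except at $0$. By Lemma 3.1, the conclusion of Theorem 3.3 holds for almost every $\beta$. The theorem covers matching on estimated propensity scores as well as Mahalanobis matching.

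### 3.3. Bounded Covariates

For bounded covariates we use a shortage of controls in place of a tail. The next lemma says that, in the limit, a non-wasteful method takes at each location either all the controls or at least as many as there are treated units. We write $w$ for $dP/dQ$. The proof is in Section 7.1.

**Lemma 3.4.** *Let $P$ be a single-index model, and let $N_t\to\infty$ with $N_c/N_t\to\rho\in(1,\infty)$. For any regular non-wasteful family, the distance from $A(P)$ to*
$$\mathcal M=\Big\{\int x f\,dQ:\ \min(w,\rho)\le f\le\rho,\ \int f\,dQ=1\Big\}$$
*tends to zero.*

**Theorem 3.5.** *Suppose $Q$ has bounded support and is not ellipsoidal. Then there are a single-index model $P$ whose propensity score takes at most three values, a ratio $\rho>1$, and a vector $\gamma$ with the following property. For every regular non-wasteful family, as $N_t\to\infty$ and $N_c/N_t\to\rho$,*
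$$\gamma'\Delta(P)=0\qquad\text{and}\qquad\liminf\gamma'b(P)>0 .$$

*Proof.* The support function of a compact set is differentiable almost everywhere. So we can choose $\beta\in\mathcal U$ such that $\beta'x$ has a unique minimizer $v$ on the support of $Q$. Note that $v\ne0$. Since $\dim L(\beta)\ge2$, there is a set $T=\{\beta'x>s\}$ for which $m=\int_Tx\,dQ$ is linearly independent of $v$.

For $\delta>0$ let $B$ be the part of the support where $\beta'x\le\beta'v+\delta$. Put $c=Q(B)>0$ and $v_B=E[X\mid X\in B]$. Define
$$w=\rho\Big(1-\tfrac12 1_B+\tfrac c4 1_T\Big),\qquad \rho=\Big(1-\tfrac c2+\tfrac c4Q(T)\Big)^{-1}>1 .$$
This is a single-index model with index $\beta$, and
$$\Delta=-\tfrac{\rho c}{4}\,(2v_B-m).$$

Outside $B$ we have $w\ge\rho$, so every $f$ in the definition of $\mathcal M$ equals $\rho$ there. The measure $(\rho-f)Q$ therefore has mass $\rho-1$ and is carried by $B$. Since $\int x\,dQ=0$, each element of $\mathcal M$ has the form $-(\rho-1)z$ with $z$ in the convex hull of $B$.

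Let $\gamma$ be the component of $v$ orthogonal to $2v_B-m$, so that $\gamma'\Delta=0$. As $\delta\to0$, the set $B$ shrinks to $v$. So $\gamma$ tends to the component $\gamma_0$ of $v$ orthogonal to $2v-m$, which is nonzero. Hence $\min_{z\in B}\gamma'z\to|\gamma_0|^2>0$. Fix $\delta$ small enough that this minimum is positive. Since $\gamma'b=-\gamma'A$, Lemma 3.4 gives
$$\liminf\gamma'b\ge(\rho-1)\min_{z\in B}\gamma'z>0.\qquad ∎$$

The ratio $\rho$ in this construction depends on $Q$ and may be close to $1$. Combining the bounded and unbounded cases gives the main theorem.

**Theorem 3.6.** *Let $Q$ be any distribution on $\mathbb R^p$, $p\ge2$, with finite nonsingular covariance. The following are equivalent.*

1. *$Q$ is ellipsoidal.*
2. *Greedy Mahalanobis matching is EPBR for every single-index model and all $N_c>N_t\ge1$.*
3. *The same holds for optimal Mahalanobis matching.*
4. *For some $n_0$, some regular non-wasteful family is EPBR for every single-index model and all $N_c>N_t\ge n_0$.*

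*Proof.* By Section 3.1, statement 1 implies statements 2 and 3. Each of these implies statement 4.

Suppose statement 4 holds and $Q$ is not ellipsoidal. Theorem 3.5 rules out bounded support. If the support is unbounded, take $\beta$ as in Theorem 3.3 and a model with this index such that $w\le2$ and $w$ is not $Q$-almost surely constant. Then $\beta'\Delta>0$. Let $N_c=2N_t$. In Lemma 3.4 the conditions $f\ge w$ and $\int f\,dQ=1$ force $f=w$, so $A(P)\to\Delta\neq0$. But Theorem 3.3 gives $A(P)=0$ for all $N_t\ge n_0$. ∎

## 4. MATCHING WITH REPLACEMENT

With replacement the treated units no longer compete, and new solutions appear. Write $N=N_c$, and let $g_N(x)$ be the expected position of the control nearest to $x$ in Mahalanobis distance. Then $A(P)=\int g_N\,dP$ for every $N_t$.

### 4.1. A Dichotomy

**Theorem 4.1.** *Fix $N\ge2$. Mahalanobis matching with replacement is EPBR for every single-index model if and only if $Q$ is ellipsoidal or, for some constant $\lambda$,*
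$$g_N(x)=\lambda x\quad\text{for $Q$-almost every }x.\tag{4}$$
*If (4) holds, then $Q$ has bounded support, $0<\lambda\le1$, and $A(P)=\lambda\Delta(P)$ for every $P$ with a density relative to $Q$.*

*Proof.* We first show that $K=E[g_N(X)X']$ has positive trace. Let $X_1,X_2$ be independent draws from $Q$, and let $Y_1,Y_2$ be their nearest controls in one common reservoir. Adding the inequalities $|X_1-Y_1|^2\le|X_1-Y_2|^2$ and $|X_2-Y_2|^2\le|X_2-Y_1|^2$ gives
$$(X_1-X_2)'(Y_1-Y_2)\ge0 .$$
The inequality is strict with positive probability. Indeed, it is strict when $X_1$ and one control lie very near one support point, while $X_2$ and a second control lie very near a different one. The expectation of the left side is $2\operatorname{tr}K$, so $\operatorname{tr}K>0$.

If (4) holds, then $\lambda=\operatorname{tr}K/p>0$. So $X$ is bounded by (3), and $\lambda\le1$ because $|g_N|\le\operatorname{ess\,sup}|X|$. Integrating (4) gives $A=\lambda\Delta$. Together with Section 3.1, this proves sufficiency.

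For necessity, suppose that $Q$ is not ellipsoidal and take $\beta\in\mathcal U$. Apply Lemma 3.2 with $N_t=1$ to $Q(\cdot\mid\beta'X>s)$ together with one fixed model that has index $\beta$ and $\Delta\ne0$. The polynomial is a constant $\lambda_\beta$, and the fixed model shows that it does not depend on $s$. Hence
$$E[g_N(X)-\lambda_\beta X\mid\beta'X]=0.\tag{5}$$
Multiplying by $\beta'X$ and taking expectations gives $K\beta=\lambda_\beta\beta$. A matrix with a nonempty open set of eigenvectors is scalar. So $\lambda_\beta=\lambda=\operatorname{tr}K/p>0$ throughout $\mathcal U$.

By (5), $\lambda\beta'X$ is a conditional expectation of the bounded variable $\beta'g_N(X)$. Since $\mathcal U$ contains a basis, $X$ is bounded. The function
$$\xi\mapsto E\big[(g_N(X)-\lambda X)e^{i\xi'X}\big]$$
is therefore real analytic. It vanishes on $\mathcal U$ by (5), and so it vanishes everywhere. Uniqueness of Fourier transforms gives (4). ∎

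### 4.2. The Exceptional Distributions

For a point $x$, let $F_x$ be the distribution function of $D=|X-x|$. With $V$ an independent uniform variable, put
$$U_x=F_x(D-)+V\{F_x(D)-F_x(D-)\},\qquad c_x(u)=E[X\,1\{U_x\le u\}].$$
Then $U_x$ is uniform on $(0,1)$. The vector $c_x(u)/u$ is the centroid of the ball about $x$ of $Q$-mass $u$, with its boundary sphere counted fractionally.

**Definition 5.** In canonical form, $Q$ is *centroidal* if there is a function $\Lambda$ such that, for $Q$-almost every $x$, we have $c_x(u)=\Lambda(u)x$ for all $u\in[0,1]$.

**Corollary 4.2.** *Condition (4) holds for every $N\ge2$, with $\lambda$ depending on $N$, if and only if $Q$ is centroidal. Hence Mahalanobis matching with replacement is EPBR for all single-index models and all $N\geq2$ if and only if $Q$ is ellipsoidal or centroidal.*

*Proof.* Choosing the nearest control, with random tie-breaking, amounts to choosing the control with the smallest $U_x$. So
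$$g_N(x)=N\,E[X(1-U_x)^{N-1}]=N(N-1)\int_0^1(1-u)^{N-2}c_x(u)\,du .$$
Thus a centroidal $Q$ satisfies (4). Conversely, let $G$ be a set of full measure on which (4) holds for every $N$. Fix a nonzero $x_0\in G$ and put $\Lambda(u)=x_0'c_{x_0}(u)/|x_0|^2$. For $x\in G$, the continuous function $c_x(u)-\Lambda(u)x$ is orthogonal to all polynomials, so it vanishes. ∎

The exceptional class contains no distribution that has continuous covariates in the usual sense.

**Proposition 4.3.** *Suppose that $s\ge0$ covariates take finitely many values, and that the other $r\ge1$ have a Lebesgue density given these. Then $Q$ is not centroidal.*

*Proof.* Suppose that it is. Then $Q$ is bounded by Theorem 4.1.

First let $s\ge1$. The support lies in finitely many parallel affine subspaces. At least two have positive mass, so one of those misses $0$. Take a typical $x$ in that subspace. For small $u>0$, the ball of mass $u$ about $x$ meets none of the others. Its centroid $\Lambda(u)x/u$ then lies in the same subspace as $x$, which forces $\Lambda(u)=u$. For this $u$ and almost every $x$, it follows that
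$$E[|X|^2\mid U_x\le u]=|x|^2+E[|X-x|^2\mid U_x\le u].$$
Since $Q$ has no atoms, there is $\delta>0$ such that every ball of radius $\delta$ has mass at most $u/2$. The last term is then at least $\delta^2/2$. Taking $|x|$ close to $\operatorname{ess\,sup}|X|$ gives a contradiction.

Now let $s=0$, and let $H$ be the convex hull of the support. The function $x\mapsto\max_{y\in H}(|y|^2-2x'y)$ is convex, hence differentiable almost everywhere. So almost every $x$ has a unique farthest support point $y(x)$. This point lies on $\partial H$, so it is nonzero. As $u\to1$,
$$-\frac{\Lambda(u)}{1-u}\,x=E[X\mid U_x>u]\to y(x).$$
Hence $y(x)=\kappa x$ for a constant $\kappa\ne0$. Then $Q$ is carried by the Lebesgue null set $\kappa^{-1}\partial H$, a contradiction. ∎

There are nevertheless many centroidal distributions. Suppose $Q$ is carried by the sphere $|x|^2=p$. The component along $x$ of $E[X\mid |X-x|=d]$ is then $(1-d^2/2p)x$. Also, the derivative of $c_x$ at $u$ is this conditional mean at the $u$-quantile of $F_x$. So $Q$ is centroidal exactly when, for almost every $x$,

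- the distribution of $|X-x|$ does not depend on $x$, and
- the centroid of the points at each given distance from $x$ is a multiple of $x$.

For finite sets, the second condition defines the *balanced configurations* studied in [Lee57, CEKS10]. When both conditions hold, the fraction of bias removed is
$$\lambda=1-E(D_{\min}^2)/2p,\tag{6}$$
where $D_{\min}$ is the distance to the nearest control.

**Corollary 4.4.** *Let all covariates be binary. Mahalanobis matching with replacement is EPBR for all logistic models and all $N\ge2$ if and only if $Q$ is centroidal. In that case $Q$ is uniform on its support. If all $2^p$ patterns are possible, this happens exactly when the control covariates are independent fair coins. For every treated distribution on $\{0,1\}^p$, the fraction of bias removed is then*
$$\lambda=1-\frac2p\,E\min(H_1,\dots,H_N),\qquad H_j\ \text{independent Binomial}(p,\tfrac12).$$

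*Proof.* EPBR at the distributions (1) with $a=0$ and $a=1$ gives $g_N(v_j)=\lambda(v_j)v_j$. The case $a=1/2$ then gives $\lambda(v_0)=\lambda(v_1)$. The graph of a polytope is connected, so (4) holds. Corollary 4.2 and Theorem 4.1 now give the first assertion.

A vertex is not an average of other support points. So $c_v(u)=uv$ exactly when $u\le Q\{v\}$. Thus $Q\{v\}=\max\{u:\Lambda(u)=u\}$ for every vertex $v$, and $Q$ is uniform on its support.

For independent fair coins, squared Mahalanobis distance is four times Hamming distance. The Hamming distance from any $x$ is binomial, and given its value each coordinate is equally likely to differ from $x$. Both conditions above hold, and (6) gives $\lambda$. ∎

The same check applies to the uniform distribution on any binary linear code whose coordinates are pairwise independent and are permuted transitively by its automorphisms.

For an example of another kind, take a strongly regular graph that is connected and has connected complement. Project its vertices onto a nontrivial eigenspace of the adjacency matrix. The resulting points have scalar covariance, equal norms and two mutual distances. The neighbors of $x$ sum to a multiple of $x$, and so do its non-neighbors. The uniform distribution on these points is therefore centroidal. In [CEKS10] this construction is used to obtain a configuration with trivial symmetry group. Exact EPBR can thus hold for every assignment mechanism when there is no symmetry to explain it.

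## 5. THE DIRECTION OF THE REMAINING BIAS

We return to the original coordinates and write $x=(a,z)$. Here $a$ lists $s\ge0$ covariates that take finitely many values, and $z\in\mathbb R^r$ with $r\ge3$. We make two assumptions.

**(A)** For each value of $a$, the distribution $Q$ has a positive $C^1$ density $q(a,z)$ in $z$. It satisfies $|\nabla_z\log q|\le C(1+|z|)^k$ for some $C,k\ge0$. Also $Ee^{t|X|}<\infty$ for all $t$.

**(B)** $P(dx)=w(\beta'x)Q(dx)$ with $\beta\ne0$, where $w$ is positive and $C^1$, its derivative $\dot w$ is positive, and $w(t)+\dot w(t)\le Ce^{C|t|}$.

Finite mixtures of nondegenerate normals satisfy (A), and logistic models satisfy (B). We match with replacement on the squared distance $(x-y)'S^{-1}(x-y)$, where $S$ is positive definite. Write $b_N(S)$ for the remaining bias with $N$ controls. Let $M$ be the inverse of the $z$-block of $S^{-1}$, and let $\omega$ be the volume of $\{z:z'M^{-1}z\le1\}$.

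The pointwise expansion of a nearest neighbor is due to Abadie and Imbens [AI06]. In the $z$-coordinates it reads
$$N^{2/r}\{g_N(x)-x\}\to\frac{\Gamma(1+2/r)}{r}\,\{\omega q(x)\}^{-2/r}\,M\nabla_z\log q(x),\tag{7}$$
and in the $a$-coordinates the limit is zero. Section 7.2 proves (7) along any sequence $S_N\to S$ and shows that it can be integrated against $P$. An integration by parts, of the kind used for average derivatives by Stoker [Sto86], then removes $q$ from the direction of the bias.

**Theorem 5.1.** *Assume (A) and (B), and let $S_N\to S$ be deterministic positive definite matrices. Then*
$$N^{2/r}\,b_N(S_N)\to\kappa\begin{pmatrix}0\\ M\beta^{(r)}\end{pmatrix},\qquad \kappa=\frac{\Gamma(1+2/r)}{(r-2)\,\omega^{2/r}}\sum_a\int \dot w(\beta'x)\,q(x)^{1-2/r}\,dz>0,$$
*where $\beta^{(r)}$ is the $z$-part of $\beta$.*

*Proof.* We have $b_N=-\int(g_N(x)-x)\,dP$. Integrate (7) against $P$ and use
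$$-\int w\,q^{-2/r}\,\nabla_zq\,dz=-\frac r{r-2}\int w\,\nabla_z\big(q^{1-2/r}\big)\,dz=\frac r{r-2}\,\beta^{(r)}\int\dot w\,q^{1-2/r}\,dz .$$
There is no boundary term, because $wq^{1-2/r}$ and its gradient are integrable by (9) below. ∎

**Corollary 5.2.** *Assume (A), and fix $S$.*

1. *Assume (B) as well. If $\beta^{(r)}\ne0$ and some discrete covariate has nonzero initial bias, then the matching fails to be EPBR for every sufficiently large $N$.*
2. *Let $s=0$. If for each logistic model the matching is EPBR for infinitely many $N$, then $Q$ is ellipsoidal and $S$ is proportional to $\Sigma_c$.*

*Proof.* In the first case the limit in Theorem 5.1 is linearly independent of $\Delta$.

In the second case $M=S$, so $\Delta(P_\beta)\wedge S\beta=0$ for all $\beta$. Now $\Delta(P_\beta)$ is the gradient of $\log Ee^{\beta'(X-\mu_c)}$. This function is therefore constant on each level set of $\beta'S\beta$. Hence $S^{-1/2}(X-\mu_c)$ is spherical. ∎

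So no single quadratic distance serves all logistic models for a non-ellipsoidal $Q$ of this kind. When $s=0$, however, each model has a distance of its own. For a vector $d$ with $\beta'd>0$, put
$$S(d)=\Sigma_c-\frac{\Sigma_c\beta\beta'\Sigma_c}{\beta'\Sigma_c\beta}+\frac{dd'}{\beta'd}.$$
This is the BFGS update from numerical optimization [NW06]. It is positive definite by the Cauchy–Schwarz inequality, and $S(d)\beta=d$. Under (B) we have $\beta'\Delta>0$, so $S(\Delta)$ is defined.

**Corollary 5.3.** *Assume (A) and (B) with $s=0$. Then $N^{2/p}b_N(S(\Delta))\to\kappa\Delta$. Moreover, there are vectors $d_N\to\Delta$ such that matching with $S(d_N)$ is exactly EPBR at $P$ for all large $N$. The fraction of bias removed is $1-(\kappa+o(1))N^{-2/p}$.*

*Proof.* The first assertion is Theorem 5.1. For the second, let $\mathcal D$ be the closed unit ball about $\Delta$ in the hyperplane $\{d:\beta'd=\beta'\Delta\}$. Theorem 5.1 holds along every convergent sequence of matrices, so its convergence is uniform over $S(d)$, $d\in\mathcal D$. For large $N$, the map
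$$\Psi_N(d)=\frac{\beta'\Delta}{\beta'b_N(S(d))}\,b_N(S(d))$$
is therefore defined on $\mathcal D$, takes values in the same hyperplane, and converges uniformly to the identity. It is continuous by dominated convergence, since ties have probability zero.

For large $N$, the map $d\mapsto\Delta+d-\Psi_N(d)$ sends $\mathcal D$ into itself. By Brouwer's theorem it has a fixed point $d_N$. Then $\Psi_N(d_N)=\Delta$, which is EPBR. Uniform convergence gives $d_N\to\Delta$, and Theorem 5.1 gives the fraction removed. ∎

These distances use population quantities from $P$, so they do not conflict with Theorem 3.3.

Theorem 5.1 also shows why the usual distance can be close to EPBR. Take $s=0$ and a logistic model, and let $\Sigma(\beta)$ be the covariance of $P_\beta$. Then $\Delta=\int_0^1\Sigma(t\beta)\beta\,dt$. As $\beta\to0$, the limiting angle between the remaining and initial biases is therefore $O(|\beta|)$ for $S=\Sigma_c$. By the trapezoid rule it is $O(|\beta|^2)$ when $S$ is the average of the treated and control covariances.

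## 6. FURTHER QUESTIONS

**Problem 1.** Does Theorem 3.6 hold with logistic models alone, for every $Q$ whose moment generating function is finite?

**Problem 2.** Is every centroidal distribution carried by one sphere, apart from a possible atom at its mean?

**Problem 3.** For bounded $Q$, does EPBR of greedy matching for all single-index models at one fixed pair $N_c>N_t\ge2$ already force $Q$ to be ellipsoidal?

**Problem 4.** Does the first assertion of Corollary 5.3 hold when $S(\Delta)$ is estimated from the data being matched?

## 7. APPENDIX

### 7.1. Proof of Lemma 3.4

First take a deterministic sequence of data sets with $N_c/N_t\to\rho$. Suppose their empirical distributions converge weakly to $P$ and $Q$, and the control average of $|x|$ converges to $E|X|$. Take any non-wasteful matchings whose norms have distortion at most a constant $K$. We show that $\operatorname{dist}(\bar X_{mc},\mathcal M)\to0$.

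The empirical distribution of the matched controls is at most $N_c/N_t$ times that of all the controls. So the empirical distributions of the matched pairs are tight. Along a subsequence of any given subsequence they converge to a distribution $\pi$, with marginals $P$ and $\nu$, where $\nu\le\rho Q$. The same domination gives uniform integrability, so $\bar X_{mc}\to\int x\,d\nu$. The unmatched controls, each with mass $1/N_t$, converge to $\rho Q-\nu$. Let $Z$ be the support of this measure.

Let $(x,y)$ lie in the support of $\pi$, with $x\in Z$. There are matched pairs $(x_n,y_n)\to(x,y)$ and unmatched controls $z_n\to x$. Non-wastefulness gives $|x_n-y_n|\le K|x_n-z_n|$, so $y=x$. Hence $\nu(E)\ge P(E)$ for every Borel set $E\subset Z$. Outside $Z$ we have $\nu=\rho Q$. So $f=d\nu/dQ$ satisfies $\min(w,\rho)\le f\le\rho$, and $\int x\,d\nu\in\mathcal M$.

Now realize the samples as initial segments of two infinite random sequences. The convergence hypotheses above hold almost surely. So for each $K$, the product of $\operatorname{dist}(\bar X_{mc},\mathcal M)$ and the indicator that the distortion is at most $K$ tends to zero almost surely. By regularity, the distance tends to zero in probability.

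The distance is uniformly integrable, because $|\bar X_{mc}|$ is at most $N_c/N_t$ times the control average of $|x|$. Its expectation therefore tends to zero. Since $\mathcal M$ is convex, Jensen's inequality completes the proof. ∎

### 7.2. The Expansion in Section 5

Constants here do not depend on $x$ or $N$. Let $M_N$ correspond to $S_N$. Choose $\varepsilon>0$ so that every $S_N$-ball of radius $\varepsilon$ has Euclidean radius less than $1$, and less than the smallest gap between values of $a$.

Fix $x=(a,z)$. For $t\le\varepsilon$ put
$$E_t=\{y\in\mathbb R^r:(y-z)'M_N^{-1}(y-z)<t^2\},\qquad F(t)=\int_{E_t}q(a,y)\,dy .$$
Then $F(t)$ is the $Q$-mass of the $S_N$-ball of radius $t$ about $x$. By (A), $q(a,y)\ge cq(x)$ whenever $|y-z|\le(1+|z|)^{-k}$. Therefore
$$F(t)\ge m(x)t^r\quad(t\le\varepsilon),\qquad\text{where } m(x)=c_1\,q(x)(1+|z|)^{-kr}.$$

Write $g_N(x)-x=I_N+J_N$, according to whether or not the nearest control is within $S_N$-distance $\varepsilon$. For $J_N$, bound the nearest distance by the distance to the first control, and note that the other $N-1$ controls must avoid the ball. For $N\ge2$ this gives
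$$|J_N|\le C(1+|z|)\,e^{-Nm(x)\varepsilon^r/2}.$$
This is $o(N^{-2/r})$ for fixed $x$, and it is at most $C(1+|z|)\{Nm(x)\}^{-2/r}$.

The $a$-part of $I_N$ is zero. For its $z$-part, use polar coordinates in which $E_t$ is a ball, and apply the divergence theorem on each sphere. The result is
$$I_N=M_N\int_0^\varepsilon N\{1-F(t)\}^{N-1}\,t\int_{E_t}\nabla_zq(a,y)\,dy\;dt.\tag{8}$$
The inner integral has norm at most $C(1+|z|)^kF(t)$. Also $NF(1-F)^{N-1}\le Ce^{-NF/4}$. After the substitution $t=N^{-1/r}\tau$, the integrand of $N^{2/r}I_N$ is therefore bounded by
$$C(1+|z|)^k\,\tau\,e^{-m(x)\tau^r/4}.$$
It converges pointwise to $\omega\,\tau^{r+1}e^{-\omega q(x)\tau^r}M\nabla_zq(x)$. Integrating over $\tau>0$ gives (7).

The same bounds show that, for some exponent $k_1$,
$$N^{2/r}|g_N(x)-x|\le C(1+|z|)^{k_1}q(x)^{-2/r}.$$
For every $t>0$, Hölder's inequality and (A) give
$$\int q^{1-2/r}e^{t|z|}\,dz\le\Big(\int q\,e^{(t+1)r|z|/(r-2)}\,dz\Big)^{1-2/r}\Big(\int e^{-r|z|/2}\,dz\Big)^{2/r}<\infty.\tag{9}$$
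By (9) and (B), the bound on $N^{2/r}|g_N(x)-x|$ is $P$-integrable. Dominated convergence now justifies integrating (7) against $P$. ∎

## REFERENCES

[AI06] A. Abadie and G. W. Imbens. Large sample properties of matching estimators for average treatment effects. *Econometrica* 74 (2006), 235–267.

[CEKS10] H. Cohn, N. D. Elkies, A. Kumar and A. Schürmann. Point configurations that are asymmetric yet balanced. *Proc. Amer. Math. Soc.* 138 (2010), 2863–2872.

[DS13] A. Diamond and J. S. Sekhon. Genetic matching for estimating causal effects. *Rev. Econ. Stat.* 95 (2013), 932–945.

[Eat86] M. L. Eaton. A characterization of spherical distributions. *J. Multivariate Anal.* 20 (1986), 272–276.

[Hal46] P. R. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.* 17 (1946), 34–43.

[IKP11] S. M. Iacus, G. King and G. Porro. Multivariate matching methods that are monotonic imbalance bounding. *J. Amer. Statist. Assoc.* 106 (2011), 345–361.

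[Jin26] Y. Jin. When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873, 2026.

[Kal20] N. Kallus. Generalized optimal matching methods for causal inference. *J. Mach. Learn. Res.* 21 (2020). arXiv:1612.08321.

[Lee57] J. Leech. Equilibrium of sets of particles on a sphere. *Math. Gazette* 41 (1957), 81–90.

[Nee15] S. Neel. *Mahalanobis Matching and Equal Percent Bias Reduction.* Undergraduate thesis, Harvard College, 2015.

[NW06] J. Nocedal and S. J. Wright. *Numerical Optimization*, 2nd ed. Springer, 2006.

[RS06] D. B. Rubin and E. A. Stuart. Affinely invariant matching methods with discriminant mixtures of proportional ellipsoidally symmetric distributions. *Ann. Statist.* 34 (2006), 1814–1826.

[RT92] D. B. Rubin and N. Thomas. Affinely invariant matching methods with ellipsoidal distributions. *Ann. Statist.* 20 (1992), 1079–1093.

[RT96] D. B. Rubin and N. Thomas. Matching using estimated propensity scores: relating theory to practice. *Biometrics* 52 (1996), 249–264.

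[Rub76] D. B. Rubin. Multivariate matching methods that are equal percent bias reducing, I: Some examples. *Biometrics* 32 (1976), 109–120.

[Säv22] F. Sävje. On the inconsistency of matching without replacement. *Biometrika* 109 (2022), 551–558.

[Sto86] T. M. Stoker. Consistent estimation of scaled coefficients. *Econometrica* 54 (1986), 1461–1481.
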